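# The Price of Confidence in Compressed Proximal Federated Learning for Non-Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex federated composite optimization with heterogeneous data and biased compression. The convergence theorem of FedCEF (Qiu et al., 2026) bounds an expected average over the iterates, up to a residual error, and assumes bounded subgradients and finite variance. We give an algorithm that, within a prescribed number of rounds, returns a single $\varepsilon$-stationary point with probability $1-\delta$. It accepts any closed convex regularizer and noise with only an $r$-th moment, $1<r\le2$. Up to one logarithm, it reduces both the compression factor and the noise factor of the FedCEF bound to their square roots. Confidence costs an additive multiple of $\ln(1/\delta)$, and a matching lower bound determines this multiple up to a constant. It contains two unexpected terms: a squared logarithm for selecting the output, and a term whose speedup in the number of clients $N$ is only about $\sqrt N$.

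**Index Terms:** Federated composite optimization, gradient compression, high-probability bounds, heavy-tailed noise, lower bounds.

## I. Introduction

In federated composite optimization (FCO), $N$ clients minimize the average of their smooth losses plus a non-smooth regularizer. Their data distributions may be unrelated, and their messages pass through a biased compressor with contraction factor $q<1$.

Qiu et al. [1] proposed FedCEF for this problem. With $K$ mini-batches of size $B$ per round, momentum $\eta$, server rate $\eta_g$ and step size $\beta\le\min\{\eta^2,(1-q)^2\}/(25L)$, their Theorem 1 states
$$\frac1T\sum_{t<T}\mathbb E\|G_\beta(z^t)\|^2\le\frac{\Psi^0}{0.15\beta T}+\mathcal C_{\rm stoc}\frac{\sigma^2}{KB}+\mathcal C_{\rm approx}\frac{L^2\beta^2}{\eta_g^2}B_h^2 .$$
Here $G_\beta$ is the proximal gradient mapping, $B_h$ bounds the subgradients of the regularizer, $\Psi^0$ is at least the initial gap $\Delta$, and $\mathcal C_{\rm stoc}\ge\eta/N$. The right side falls below $\varepsilon^2$ only if
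$$T\ge\frac{L\Delta}{\varepsilon^2}\max\Big\{\frac1{(1-q)^2},\Big(\frac{\sigma^2}{NKB\varepsilon^2}\Big)^2\Big\}.\tag{1}$$

Such a guarantee also says little about an individual run, and it does not identify the iterate to deploy. We therefore ask how many rounds must be reserved in advance so that the returned model is $\varepsilon$-stationary with probability $1-\delta$.

### A. Related Work

**Composite Objectives and Compression.** Without compression, FedNMap [2] achieves linear speedup for non-convex FCO and needs no subgradient bound. EF21 [3] has a proximal version for exact gradients [4], and [5] treats convex stochastic composite problems. For smooth problems, momentum gives linear speedup under biased compression, with extra terms polynomial in $\sigma/\varepsilon$ [6], [7]. NEOLITHIC [8], [9] compresses a residual repeatedly and is optimal up to logarithms. These guarantees hold in expectation. Our uplink combines that repetition with EF21 control variates.

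**High-Probability Guarantees.** The two-phase method of [10] returns one point, but it uses order $\ln(1/\delta)$ independent runs. Clipping and normalization handle heavy tails in smooth problems [11]–[13]. Those bounds concern averages along the trajectory, and a power of $\ln(1/\delta)$ multiplies the leading term. For sub-Gaussian noise, an additive dependence is known for the trajectory average [14]. We borrow clipping around a local shift from [15], the clipped update of a tracker from [16], and the Nemirovski–Yudin median as presented in [17].

**Selection and Lower Bounds.** Our selection phase adapts the moving-threshold search for a biased coin of Grossman and Moshkovitz [18] and of Gong and Sellke [19]. The latter showed that a squared logarithm is unavoidable for fixed-budget infinite-armed bandits, and we adapt their idea of slowly drifting observations. We also use the hidden bump of Chewi, Bubeck and Salim [20], and the chain method of [21], [22], which [23] extended to heavy tails.

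### B. Contributions

1. We propose FedTCS (track, clip, select). It removes the residual error and the subgradient bound of [1], removes both squares in (1), and allows infinite variance.
2. Its guarantee holds for one returned point with high probability. Failure probabilities down to $\exp(-\sqrt{L\Delta}/\varepsilon)$ cost only a constant factor.
3. We prove a lower bound for all randomized protocols. The coefficient of $\ln(1/\delta)$ is optimal up to a constant. The rest is optimal up to a start-up term and a factor of order at most $\ln(1+N)$ on the compression term. To our knowledge, the dependence on $\delta$ is new even for one machine without compression or regularizer.

*Notations.* We write $s_+=\max\{s,0\}$ and $r'=r/(r-1)$. The map $\mathrm{clip}_\tau$ is the projection onto the Euclidean ball of radius $\tau$ about the origin. Constants in $\mathcal O,\Omega,\Theta$ depend only on $r$.

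## II. Problem Formulation

Starting from a point $z^0$, we consider
$$\min_{x\in\mathbb R^p}F(x)=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i .$$

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The function $h$ is proper, closed and convex, and $F(z^0)-\inf F\le\Delta$.

**Assumption 3.** A query of client $i$ at $x$ uses a fresh independent sample and returns $g$ with $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^r\le\sigma^r$, where $\sigma>0$ and $r\in(1,2]$.

**Definition 1 (Contractive Compressor).** Conditionally on the past and on its input $x$, each use of the compressor satisfies $\mathbb E\|\mathcal C(x)-x\|^2\le q^2\|x\|^2$. The compressors of different clients may be dependent.

In each round the server broadcasts without compression, as in [1]. Each client then makes at most $KB$ queries and sends at most one compressed vector. It may append a number of bits that does not depend on $p$. Our algorithm appends $\lceil\log_2(2N+2)\rceil$ bits.

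**Remark 1 (Comparison with Existing Assumptions).** The setting of [1] is the case $r=2$ with bounded $\partial h$. We allow constraints, and we assume no similarity between clients. A $\varrho$-weakly convex $h$ is also covered, with $L+\varrho$ in place of $L$: add $\frac\varrho2\|x-z^0\|^2$ to $h$ and subtract it from every $f_i$.

For $\varepsilon>0$ and $\delta\in(0,1/4]$, put
$$M=\frac{L\Delta}{\varepsilon^2},\qquad b=\Big(\frac\sigma\varepsilon\Big)^{r'},\qquad R=\frac{\sqrt{NM}}{\ln(2+\sqrt{NL\Delta}/\sigma)},\qquad\Lambda=\ln\frac6\delta,$$
and $H_0=\frac1N\sum_i\|\nabla f_i(z^0)\|$. We assume $M\ge3$.

## III. The Proposed Algorithm

FedTCS first builds a path on which most points are nearly stationary, and then selects one of them. Clients spend their $KB$ queries at the broadcast model. Define
$$y(x,c)=\mathbf{prox}_{h/L}(x-c/L),\qquad s(x,c)=L\|x-y(x,c)\|.$$
The score $s(x,c)$ is 1-Lipschitz in $c$.

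### A. Robust Local Estimates

The routine $\mathrm{Med}_i(x,m)$ draws $m$ samples at $x$. For each sample it finds the smallest ball centered there that contains more than $m/2$ samples. It returns the sample whose ball is smallest.

The routine $\mathrm{Avg}_i(x,m,a,\tau)$ draws $m$ new samples $g$ at $x$ and returns the average of
$$\Pi_a(g)=a+\mathrm{clip}_\tau(g-a).$$
The median is reliable, but its bias does not average out across clients. We therefore use it only to locate the center $a$.

### B. Communication-Efficient Uplink

Client $i$ keeps a control variate $c_i$, initially zero, and the server keeps $c=\frac1N\sum_ic_i$. Given client vectors $v_i$, the routine $\mathrm{Upload}(\rho)$ repeats the following round.

1. Client $i$ sends $\mathcal C(v_i-c_i)$ and adds it to $c_i$. The server updates $c$.
2. Client $i$ appends the integer $\min\{\lceil\|v_i-c_i\|/\rho\rceil,\,2N+1\}$, computed with the new $c_i$.

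The routine stops when these integers sum to at most $2N$. This happens at the latest when the mean residual is at most $\rho$. On stopping,
$$\frac1N\sum_i\|v_i-c_i\|\le2\rho.\tag{2}$$

### C. Search and Selection

Let $\gamma=\varepsilon/240$ and $C_0=10^5$. We have not optimized constants. Let $n$ be the least power of two with $n\ge L\Delta/\gamma^2$, and set
$$n'=2^J=\min\{n,2^{\lceil\log_2(8\Lambda)\rceil}\},\qquad\nu=8+2\Lambda/n'.$$
The clipping radii are
$$\tau_0=\max\{\sigma,\gamma(\sigma/\gamma)^{r'}\},\qquad\tau_1=C_0\tau_0,\qquad\tau_2=\tau_0+C_0J\sigma .$$
They satisfy
$$\sigma^2/\tau\le\sigma^r/\tau^{r-1}\le\gamma\qquad\text{for all }\tau\ge\tau_0.\tag{3}$$
The sample sizes are
$$m=\Big\lceil\frac{KB}{1-q}+C_0\Big(1+\frac\Lambda n\Big)\Big(1+\frac{\tau_1}{N\gamma}\Big)+\frac{C_0\Lambda}{\sqrt{Nn}\,\ln(2+\gamma\sqrt{Nn}/\sigma)}\Big\rceil,$$
$$m_j=\Big\lceil\frac{KB}{1-q}+C_02^j\nu\Big(1+\frac{J^2\tau_2}{N\gamma}\Big)\Big\rceil,\qquad0\le j\le J.$$
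The margins and thresholds are
$$\kappa_j=3\gamma/J+2^{1-j}\gamma,\qquad\theta_0=97\gamma+\kappa_0,\qquad\theta_j=\theta_{j-1}+\kappa_{j-1}+\kappa_j.$$
Since $\sum_j\kappa_j\le10\gamma$, we have $\theta_J\le117\gamma$.

**Algorithm 1 (FedTCS).**

1. *Initialization.* Set $z^1=z^0$ and $a_i^0=\mathrm{Med}_i(z^0,nm)$.
2. *Search.* For $t=1,\dots,n$:
   - Each client sets $a_i^t=a_i^{t-1}+\mathrm{clip}_{6\gamma}(\mathrm{Med}_i(z^t,m)-a_i^{t-1})$.
   - Each client sets $v_i=\mathrm{Avg}_i(z^t,m,a_i^t,\tau_1)$.
   - Run $\mathrm{Upload}(\gamma)$ and call the resulting server vector $c^t$.
   - The server sets $z^{t+1}=z^t+\mathrm{clip}_{\gamma/L}(y(z^t,c^t)-z^t)$.
3. *Selection.* Draw a uniformly random $n'$-element subset of $\{1,\dots,n\}$. Visit its candidates $x=z^t$ in increasing order of $t$. For each, run tests of levels $j=0,\dots,J$:
   - Each client sets $v_i=\mathrm{Avg}_i(x,m_j,\mathrm{Med}_i(x,m_j),\tau_2)$.
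   - Run $\mathrm{Upload}(2^{-j}\gamma)$.
   - If $s(x,c)>\theta_j$, reject $x$ and go to the next candidate. Otherwise, if $j=J$, return $\hat z=y(x,c)$.
4. *Fallback.* A level-$j$ test has weight $2^j$. Return $\hat z=z^0$ if the candidates run out, if the next test would bring the total weight above $5n'$, or if $T$ rounds have elapsed.

The center $a_i^t$ moves slowly, so it can make a very large error only by making many moderate ones. The thresholds rise with the level, so a candidate can absorb much work and then be rejected only if a comparably expensive test was wrong.

## IV. Theoretical Analysis

We measure stationarity by $\mathrm{dist}(0,\partial F(z))$, where $\partial F=\nabla f+\partial h$. For every $\beta>0$ this dominates the measure of [1], which is the norm of
$$G_\beta(z)=\beta^{-1}\big(z-\mathbf{prox}_{\beta h}(z-\beta\nabla f(z))\big).$$
Indeed, $z=\mathbf{prox}_{\beta h}(z+\beta w)$ for each $w\in\partial h(z)$, and the proximal map is nonexpansive.

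### A. Key Lemmas

Assumptions 1–3 hold throughout. Lemmas 2–5 concern the run without the deadline $T$. We begin with a single local estimate.

**Lemma 1 (Local Estimation).** Fix $i$, $x$, $a$ and $\tau\ge\tau_0$. Let $\mu=\nabla f_i(x)$ and $Q=\|a-\mu\|$, and let $g$ be a sample at $x$.

(a) For all $u>0$ and every sample size $k$, $\Pr(\|\mathrm{Med}_i(x,k)-\mu\|>u)\le(12\sigma/u)^{k/2}$.

(b) We have $\|\mathbb E\Pi_\mu(g)-\mu\|\le\gamma$ and $\|\mathbb E\Pi_a(g)-\mathbb E\Pi_\mu(g)\|\le Q(\sigma+Q)^r/\tau^r$. If $\tau\ge2\tau_0$, then $\|\mathbb E\Pi_a(g)-\mu\|\le\gamma+(Q-\tau/2)_+$.

(c) Let $\zeta$ be the average of $S$ independent vectors of the form $\Pi_a(g)-\mathbb E\Pi_a(g)$, whose clients and centers may differ. Then $\mathbb E\|\zeta\|\le4\sigma S^{-1/r'}$, and for $0\le\lambda\le1/(2\tau)$,
$$\ln\mathbb Ee^{\lambda S\|\zeta\|}\le\lambda\sqrt{2S\tau\gamma}+2\lambda^2S\tau\gamma.$$

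*Proof:* See Appendix A.

The next lemma bounds the total bias caused by misplaced centers. Let $Q_i^t=\|a_i^t-\nabla f_i(z^t)\|$.

**Lemma 2 (Tracking).** With probability at least $1-e^{-\Lambda}$,
$$\sum_{i=1}^N\sum_{t=1}^n(Q_i^t-\tau_1/2)_+\le Nn\gamma.\tag{4}$$

*Proof:* See Appendix B.

**Lemma 3 (Descent).** Outside an event of probability $e^{-\Lambda}$, (4) implies
$$\frac1n\sum_{t=1}^n\|G_{1/L}(z^t)\|\le24\gamma.\tag{5}$$

*Proof:* See Appendix C.

It remains to turn this average into one good point and to count the uplink rounds.

**Lemma 4 (Selection).** Outside an event of probability $2e^{-\Lambda}$, (5) implies $\mathrm{dist}(0,\partial F(\hat z))\le\varepsilon$.

*Proof:* See Appendix D.

**Lemma 5 (Compression Cost).** Put
$$\ell=\ln\Big(1+\min\Big\{N,\frac{(1-q)b}{KB}\Big\}\Big),\qquad\ell_0=\ln\Big(1+\frac{H_0}\varepsilon\Big).$$
Outside an event of probability $2e^{-\Lambda}$, (4) implies that all uploads together take $\mathcal O\big((n(1+\ell)+\ell_0+\Lambda)/(1-q)\big)$ rounds.

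*Proof:* See Appendix E.

### B. Main Convergence Result

Define
$$T_\star=M\Big(\frac1{1-q}+\frac b{NKB}\Big)+\Lambda\Big(\frac1{1-q}+\frac{b\ln^2M+R}{NKB}\Big).\tag{6}$$

**Theorem 1 (Convergence).** Under Assumptions 1–3 there is a constant $C$, depending only on $r$, such that if
$$T\ge C\Big(T_\star+\frac{M\ell+\ell_0}{1-q}\Big),$$
then Algorithm 1 uses at most $T$ rounds and satisfies
$$\Pr\big(\mathrm{dist}(0,\partial F(\hat z))\le\varepsilon\big)\ge1-\delta.$$

*Proof:* See Appendix F.

The converse covers every randomized protocol in the model of Section II whose output is produced by the server. Local queries may be adaptive, so local model updates are included, and messages may be encoded arbitrarily.

**Theorem 2 (Lower Bound).** Let $N\ge2$ and $q\ge1/2$, and let $M$ exceed a universal constant. Suppose that a $T$-round protocol has the guarantee of Theorem 1 in every dimension, for all compressors as in Definition 1 and all instances satisfying Assumptions 1–3 with $h=0$ and $H_0=\mathcal O(\sqrt{L\Delta})$. Then $T=\Omega(T_\star)$.

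*Proof:* See Appendix G.

**Remark 2 (Interpretation of the Bounds).**

- **Comparison with FedCEF.** If $\Lambda=\mathcal O(\sqrt M)$, the first term of (6) dominates. For $r=2$, Theorem 1 then replaces (1) by
$$\mathcal O\Big(\frac{L\Delta}{\varepsilon^2}\Big(\frac{1+\ell}{1-q}+\frac{\sigma^2}{NKB\varepsilon^2}\Big)+\frac{\ell_0}{1-q}\Big).$$
- **Expectation.** The output always lies within $(n+117)\gamma/L$ of $z^0$. Since $G_{1/L}$ is $3L$-Lipschitz and $\|G_{1/L}(z^0)\|^2\le2L\Delta$, we always have $\|G_{1/L}(\hat z)\|=\mathcal O(M\varepsilon)$. Taking $\delta=M^{-2}$ gives $\mathbb E\|G_{1/L}(\hat z)\|^2=\mathcal O(\varepsilon^2)$ at the same cost.
- **Remaining gap.** The term with $\ell_0$ is $\mathcal O(T_\star)$ when $H_0\le\varepsilon e^M$. The term with $\ell$ is $\mathcal O(T_\star)$ when $(1-q)b/(KB)$ is bounded or is at least $N\ln(1+N)$. Between these regimes it loses a factor of order at most $\ln(1+N)$.
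- **One machine.** For $N=K=B=1$, $q=0$, $\sigma\ge\varepsilon$ and large $M$, the number of samples needed is
$$\Theta\Big(Mb+\ln\frac1\delta\Big[b\ln^2M+\frac{\sqrt M}{\ln(2+\sqrt{L\Delta}/\sigma)}\Big]\Big).$$
Here every upload takes one round, and the three corresponding constructions in Appendix G need neither compression nor a second client.

## V. Conclusion

FedTCS strengthens the guarantee of FedCEF to a high-probability statement about one returned model, under weaker assumptions and with a smaller round complexity. The cost of confidence is additive, and Theorems 1 and 2 determine it up to a constant. We have not removed the factor $\ell$, and we make no claim about practical performance with the present constants.

## Appendix A: Proof of Lemma 1

Write $\xi=g-\mu$.

(a) Suppose more than $k/2$ samples lie within $u/3$ of $\mu$. Then the selected ball has radius at most $2u/3$ and contains one of them, so its center is within $u$ of $\mu$. Each sample is farther than $u/3$ with probability at most $3\sigma/u$. A union bound over subsets gives $2^k(3\sigma/u)^{k/2}$.

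(b) We have $\|\Pi_a(g)-g\|\le(\|\xi\|+Q-\tau)_+$. By (3), $\mathbb E(\|\xi\|-u)_+\le\sigma^r/u^{r-1}\le\gamma$ for $u\ge\tau_0$. Taking $u=\tau$ and $u=\tau/2$ gives the first and third claims.

The map $a\mapsto\Pi_a(g)=g-(I-\mathrm{clip}_\tau)(g-a)$ is 1-Lipschitz. Moreover, $\Pi_a(g)=\Pi_\mu(g)=g$ unless $\|\xi\|+Q>\tau$, which has probability at most $(\sigma+Q)^r/\tau^r$. This gives the second claim.

(c) Call the vectors $Z_j$. Since $\|\Pi_a(g)-\Pi_a(\mu)\|\le\min\{\|\xi\|,2\tau\}$,
$$\mathbb E\|Z_j\|^r\le(2\sigma)^r,\qquad\mathbb E\|Z_j\|^2\le(2\tau)^{2-r}\sigma^r\le2\tau\gamma.$$
Symmetrization gives
$$\mathbb E\Big\|\sum_jZ_j\Big\|\le2\,\mathbb E\Big(\sum_j\|Z_j\|^2\Big)^{1/2}\le2\Big(\sum_j\mathbb E\|Z_j\|^r\Big)^{1/r}\le4\sigma S^{1/r}.$$

For the exponential bound we use Yurinskii's martingale argument. Given $Z_1,\dots,Z_{j-1}$, the $j$-th Doob difference of $\|\sum_lZ_l\|$ is a centered 1-Lipschitz function of $Z_j$. It is therefore bounded by $2\tau$ and has variance at most $2\tau\gamma$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to each difference, and use $\mathbb E\|\sum_jZ_j\|\le\sqrt{2S\tau\gamma}$. ∎

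## Appendix B: Proof of Lemma 2

Put $A=2N\gamma+6\gamma\sqrt{Nn}$ and $\phi(u)=\min\{A,(u-\tau_1/2)_+\}$.

**Step 1: truncation.** In one step the center moves by at most $6\gamma$ and the gradient by at most $\gamma$. Hence $|Q_i^t-Q_i^{t-1}|\le7\gamma$.

Suppose $Q_i^t-\tau_1/2>A$ for some $i$ and some $t\in\{1,\dots,n\}$. Then $\phi(Q_i^{t'})>A/2$ for at least $\min\{n,A/(14\gamma)\}$ indices $t'\in\{1,\dots,n\}$, and these terms sum to more than $Nn\gamma$. It therefore suffices to prove
$$\sum_{i,t}\phi(Q_i^t)\le Nn\gamma.\tag{7}$$

**Step 2: counting exceedances.** Fix a client and drop its index. Let $X^t$ be the error of the median computed at step $t$, so $X^0=Q^0$. We claim that for every $u>0$,
$$\#\{t\ge1:Q^t>u\}\le n\mathbf 1[Q^0>u]+8\,\#\{t\ge1:2X^t>u\}.\tag{8}$$

We may assume $Q^0\le u$. Consider a step with $2X^t\le u<Q^t$, and let $Q'=\|a^{t-1}-\nabla f_i(z^t)\|$. The center did not reach the median, so it moved exactly $6\gamma$ towards it. Convexity of the norm gives $Q'>u\ge2X^t$ and
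$$Q^t\le Q'-6\gamma\frac{Q'-X^t}{Q'+X^t}\le Q'-2\gamma\le Q^{t-1}-\gamma.$$
Thus $(Q^t-u)_+$ falls by at least $\gamma$ at such a step. It rises by at most $7\gamma$ when $2X^t>u$, and it does not rise at any other step. Since it starts at zero, (8) follows.

Integrating (8) over $u\in[\tau_1/2,\tau_1/2+A]$ yields
$$\sum_{t=1}^n\phi(Q^t)\le8n\,\phi(2X^0)+8\sum_{t=1}^n\phi(2X^t).\tag{9}$$

**Step 3: exponential moments.** Let $\lambda=2\Lambda/(Nn\gamma)$. We have
$$8\lambda u\le\frac m4\ln\frac{\tau_1/2+u}{24\sigma}\qquad(0\le u\le A).\tag{10}$$
By concavity it suffices to check the endpoints, and $u=0$ is immediate. At $u=A$ the logarithm is at least $\frac13\ln(2+\gamma\sqrt{Nn}/\sigma)$, while $\lambda A=4\Lambda/n+12\Lambda/\sqrt{Nn}$. The definition of $m$ then gives (10).

Let $X$ be the error of a median of $wm$ samples, with $w\in\{1,n\}$. Conditionally on the past, Lemma 1(a), (10), $m\ge8$ and (3) give
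$$\begin{aligned}\mathbb Ee^{8w\lambda\phi(2X)}&\le1+8w\lambda\int_0^Ae^{8w\lambda u}\Big(\frac{24\sigma}{\tau_1/2+u}\Big)^{wm/2}du\\&\le1+8w\lambda\int_0^\infty\Big(\frac{24\sigma}{\tau_1/2+u}\Big)^2du\le e^{w\lambda\gamma/4}.\end{aligned}$$
The weights $w$ of all medians in (9), over all clients, sum to $2Nn$. By successive conditioning and Markov's inequality, (7) fails with probability at most $e^{-\lambda Nn\gamma/2}=e^{-\Lambda}$. ∎

## Appendix C: Proof of Lemma 3

Let $e^t=c^t-\nabla f(z^t)$. Let $\zeta^t$ be the deviation of $\frac1N\sum_iv_i$ from its mean given the past and the centers.

Apply Lemma 1(c) with $S=Nm$ and $\lambda=1/(2\tau_1)$. Since $S\gamma\ge2\tau_1$, the conditional mean of $e^{\lambda S\|\zeta^t\|}$ is at most $e^{2\lambda S\gamma}$. Hence $\sum_t\|\zeta^t\|\le3n\gamma$ except with probability $e^{-\lambda Sn\gamma}\le e^{-\Lambda}$. The upload errors sum to at most $2n\gamma$ by (2). The biases sum to at most $2n\gamma$ by Lemma 1(b) and (4). Therefore
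$$\sum_t\|e^t\|\le7n\gamma.$$

Write $y^t=y(z^t,c^t)$, $s_t=s(z^t,c^t)$ and $\vartheta_t=\min\{1,\gamma/s_t\}$. The optimality condition for $y^t$ gives
$$\langle c^t,y^t-z^t\rangle+h(y^t)-h(z^t)\le-s_t^2/L.$$
Since $z^{t+1}=z^t+\vartheta_t(y^t-z^t)$, smoothness of $f$ and convexity of $h$ imply
$$F(z^{t+1})-F(z^t)\le-\frac{\vartheta_ts_t^2}{2L}+\frac\gamma L\|e^t\|\le-\frac{\gamma(s_t-\gamma)}{2L}+\frac\gamma L\|e^t\|.$$
Summing and using $L\Delta\le n\gamma^2$ gives $\frac1n\sum_ts_t\le17\gamma$. Finally, $\|G_{1/L}(z^t)\|\le s_t+\|e^t\|$. ∎

## Appendix D: Proof of Lemma 4

Condition on the search phase and assume (5). Call $x$ *good* if $\|G_{1/L}(x)\|\le96\gamma$. At least three quarters of the indices give good points.

If $n'=n$, at least half the candidates are good. Otherwise $n'\ge8\Lambda$. Hoeffding's inequality [24] says that the mean of $n'$ values in $[0,1]$, sampled without replacement, falls $u$ below its expectation with probability at most $e^{-2n'u^2}$. So at least half the candidates are good except with probability $e^{-\Lambda}$.

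**Step 1: one test.** Let $\bar g(x)=\frac1N\sum_i\mathbb E\Pi_{\nabla f_i(x)}(g_i)$, with radius $\tau_2$ and $g_i$ a sample of client $i$ at $x$. This vector is the same at every level, and $\|\bar g(x)-\nabla f(x)\|\le\gamma$. Call a level-$j$ test *faulty* if $\|c-\bar g(x)\|>\kappa_j$. We show that, given the past,
$$\Pr(\text{faulty})\le e^{-2^j\nu}.\tag{11}$$

Let $k=2^{j+1}\nu$. Let $Q_i$ be the error of client $i$'s median, and put $Y_i=\max\{1,Q_i/(12\sigma)\}$. Since $m_j\ge12k$, Lemma 1(a) gives $\mathbb EY_i^{3k}\le2$. By Jensen's and Markov's inequalities, $\frac1N\sum_iY_i^3\le6$ except with probability $2\cdot6^{-k}\le e^{-k}$.

By Lemma 1(b) and (3), centering at the median instead of $\nabla f_i(x)$ shifts the mean of $v_i$ by at most
$$13^3Y_i^3\sigma^{r+1}/\tau_2^r\le13^3Y_i^3\gamma\sigma/\tau_2\le Y_i^3\gamma/(6J).\tag{12}$$
On the event above, these shifts average to at most $\gamma/J$.

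Next apply Lemma 1(c) with $S=Nm_j\ge8kJ^2\tau_2/\gamma$ and $\lambda=1/(4J\tau_2)$. The fluctuation of $\frac1N\sum_iv_i$ exceeds $2\gamma/J$ with probability at most $e^{-S\gamma/(8J^2\tau_2)}\le e^{-k}$. The upload adds at most $2^{1-j}\gamma$. Since $2e^{-k}\le e^{-2^j\nu}$, this proves (11).

**Step 2: all tests.** Let $W$ be the total weight of the faulty tests. There are at most $5n'$ tests, so (11) gives $\mathbb Ee^{\nu W}\le2^{5n'}$. Hence
$$\Pr(W\ge n'/2)\le2^{5n'}e^{-4n'-\Lambda}\le e^{-\Lambda}.$$

**Step 3: the output.** Assume $W<n'/2$. If a candidate is rejected at level $j\ge1$, then its test $j-1$ or its test $j$ was faulty. Otherwise the two scores would differ by at most $\kappa_{j-1}+\kappa_j=\theta_j-\theta_{j-1}$. Such a candidate uses weight less than $2^{j+1}$, which is at most four times its faulty weight.

Rejections at level 0 use total weight at most $n'$. All rejected candidates thus use less than $3n'$, and the current candidate needs less than $2n'$. So the weight limit is never reached.

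A good candidate has $s(x,\bar g(x))\le97\gamma$, so even at level 0 it can be rejected only by a faulty test. Since $W<n'/2$, the good candidates cannot all be rejected. Some candidate $x$ therefore passes level $J$. That test has weight $n'>W$, so it is not faulty. As $L(x-\hat z)-c\in\partial h(\hat z)$,
$$\mathrm{dist}(0,\partial F(\hat z))\le2s(x,c)+\|c-\nabla f(x)\|\le2\theta_J+\kappa_J+\gamma\le240\gamma=\varepsilon.\qquad∎$$

## Appendix E: Proof of Lemma 5

Number the uploads $u=1,2,\dots$. There are at most $6n$ of them. Let upload $u$ have query point $x_u$, tolerance $\rho_u\le\gamma$, initial mean residual $U_u$ and duration $D_u$. Put $V_u=1+U_u/\rho_u$.

After $k$ rounds the expected mean residual is at most $q^kU_u$. Thus, conditionally on the start of the upload,
$$\Pr(D_u>d)\le eV_ue^{-(1-q)d}\qquad\text{for all real }d\ge0.$$
Integrating gives $\mathbb Ee^{(1-q)D_u/2}\le4\sqrt{V_u}$. The running product of $e^{(1-q)D_u/2}/(4\sqrt{V_u})$ is therefore a supermartingale. Except with probability $e^{-\Lambda}$,
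$$(1-q)\sum_uD_u\le2\Lambda+\sum_u\ln(16V_u).\tag{13}$$

Let $E_u=\frac1N\sum_i\|v_i-\nabla f_i(x_u)\|$, with $E_0=H_0$ and $x_0=z^0$. By (2), $U_u\le2\gamma+E_{u-1}+E_u+L\|x_u-x_{u-1}\|$. Hence
$$\ln V_u\le2+\ln\frac\gamma{\rho_u}+\frac{L\|x_u-x_{u-1}\|}\gamma+\ln\Big(1+\frac{E_{u-1}}\gamma\Big)+\ln\Big(1+\frac{E_u}\gamma\Big).$$
The second terms sum to at most $5n$, by the weight limit. The third terms sum to at most $3n$, because the search path is traversed at most three times.

For a search step, $E_u\le B_u+Z_u$, where $B_u$ and $Z_u$ are the mean norms of the clients' conditional biases and fluctuations. By Lemma 1(b) and (4), $\sum_uB_u\le2n\gamma$. For a test, put $B_u=0$ and $Z_u=E_u$. Its expected bias is at most $2\gamma$, by Lemma 1(b) and (12).

Every sample size is at least $\max\{b/N,KB/(1-q)\}$. So by Lemma 1(c), each client's expected fluctuation is at most $4\varepsilon e^\ell$. In both phases,
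$$\mathbb E[1+Z_u/\gamma\mid\text{past}]\le10^3e^\ell.$$
A second supermartingale bound gives $\sum_u\ln(1+Z_u/\gamma)\le\Lambda+6n(\ell+7)$ except with probability $e^{-\Lambda}$. Use $\ln(1+E_u/\gamma)\le B_u/\gamma+\ln(1+Z_u/\gamma)$ and substitute into (13). ∎

## Appendix F: Proof of Theorem 1

The exceptional events of Lemmas 2–5 have total probability at most $6e^{-\Lambda}=\delta$. Outside them the output is $\varepsilon$-stationary and the uploads fit in the stated budget. It remains to count the sampling rounds.

We first note that
$$\frac\sigma\varepsilon\ln^3M=\mathcal O(1+R)\qquad\text{whenever }\frac\sigma\varepsilon\le128\ln M.\tag{14}$$
This is clear if $\sigma/\varepsilon\le\ln^{-3}M$. Otherwise $R\ge\sqrt{NM}/\ln(2+\sqrt{NM}\ln^3M)=\Omega(\ln^4M)$.

Initialization and search take $\mathcal O(nm/(KB))$ sampling rounds. This is $\mathcal O(T_\star)$, because $n=\Theta(M)$, $\tau_1/\gamma=\mathcal O(1+b)$ and $\gamma\sqrt{Nn}\ge\sqrt{NL\Delta}$.

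For selection, $n'\nu=\mathcal O(\Lambda)$ and $J=\mathcal O(\ln M)$. By the weight limit, the number of sampling rounds is
$$\mathcal O\Big(\frac\Lambda{1-q}+\frac\Lambda{NKB}\Big(b\ln^2M+\frac\sigma\varepsilon\ln^3M\Big)\Big).$$
If $\sigma/\varepsilon\ge\ln M$, the last summand is at most $b\ln^2M$, since $r'\ge2$. Otherwise (14) applies. In both cases the count is $\mathcal O(T_\star)$. ∎

## Appendix G: Proof of Theorem 2

We bound the five terms of (6) separately. By averaging, it suffices to use random instances. Note that $\ln(1/(2\delta))\ge\Lambda/5$.

### 1) The terms $M/(1-q)$, $\Lambda/(1-q)$ and $Mb/(NKB)$

Fix two smooth functions on $[0,\infty)$:

- $\Psi$ is nonincreasing, equals 1 on $[0,1/4]$ and equals 0 on $[1/2,\infty)$.
- $\Phi$ is nondecreasing, is constant near 0, equals 0 on $[5,\infty)$, and has $\Phi'\ge1$ on $[1/4,4]$.

Let $u_1,\dots,u_k$ be independent uniformly random standard basis vectors of $\mathbb R^{p'}$. For $x=(x_1,\dots,x_k)$, put $d_0=0$, $d_j=\|x_j-u_j\|$ and
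$$\psi_j=\Psi(d_{j-1})\Phi(d_j),\qquad\bar f=\sum_{j=1}^k\big(\psi_j+(\|x_j\|-2)_+^2\big).$$

Suppose $d_k\ge1/2$, and let $j$ be the first index with $d_j>1/4$. Differentiate $\bar f$ along $(x_j-u_j)/d_j$ in block $j$. The contributions of $\psi_j$, $\psi_{j+1}$ and the penalty are all nonnegative. The first is at least 1 if $d_j\le4$, and the last is at least $\sqrt3$ if $d_j>4$. So $\|\nabla\bar f\|\ge1$.

Each link $\psi_j$ has bounded value, gradient and Hessian, and each block occurs in at most two links. Take $f(x)=2\varepsilon\lambda\bar f(x/\lambda)$ with $\lambda=C\varepsilon/L$ and $k=\lfloor cM\rfloor$, for suitable universal $C$ and $c$. The gap is then at most $\Delta$. The function is $L$-smooth, and it remains so if the links are given weights in $[0,3]$.

Below, each query and the output receive a *level* $l$. Call such a point *lucky* if, after rescaling by $1/\lambda$, it has $d_j<1/2$ for some $j>l$. In the *ideal run*, a level-$l$ query is answered with the links $j>l+1$ deleted. The real and ideal runs agree until the first lucky point.

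In both constructions, a level-$l$ point of the ideal run depends on the hidden vectors only through $u_1,\dots,u_l$. It is therefore lucky with probability at most $k/p'$. For large $p'$, an output of level below $k$ then fails with conditional probability at least $3/4$.

*Compression.* Use exact gradients. Split the clients into two nearly equal groups. Give the odd links to one group and the even links to the other, weighted so that the average is $f$. Every client holds the penalty. Independently in each round, all compressors are the identity with probability $1-q^2$, and all are zero otherwise.

After $Z$ identity rounds, give level $Z+1$ to the group that holds link $Z+1$. Give level $Z$ to the server and the other group. No client of level $l$ holds link $l+1$. The required dependence follows by induction, provided the appended bits are replaced by a fixed string. A union bound over these strings handles the real run, since their number does not depend on $p'$.

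If $T(1-q^2)\le k/3$, then $Z<k$ with probability at least $2/3$, and the protocol fails with probability at least $1/2$. Hence $T=\Omega(M/(1-q))$. Also, $Z=0$ with probability $q^{2T}$, so $\delta\ge q^{2T}/2$. For $q\ge1/2$ this gives $T=\Omega(\Lambda/(1-q))$.

*Noise.* Let every client hold $f$. The oracle takes the largest $j\le k$ with $d_{j-1}<1/2$ and multiplies the gradient of link $j$ by $Y/\pi$, where $Y$ is a fresh Bernoulli$(\pi)$ variable. Since $\mathbb E|Y/\pi-1|^r\le2\pi^{1-r}$, Assumption 3 holds with $\pi=\min\{1,(C'\varepsilon/\sigma)^{r'}\}$.

Order all queries causally, and let the level be the number of earlier queries with $Y=1$. In the ideal run, $j$ is chosen among the remaining links, so an answer with $Y=0$ reveals no new hidden vector. If $\pi TNKB\le k/3$, the protocol again fails with probability at least $1/2$. Hence $T=\Omega(Mb/(NKB))$.

### 2) The term $\Lambda R/(NKB)$

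If $N>M/256$, this term is $\mathcal O(\Lambda)$ and part 1 covers it. Otherwise take $p=1$ and $\Gamma=\sqrt{NL\Delta}$.

Let $w$ have period $\Delta/(2\varepsilon)$ and a uniformly random phase. In each period it vanishes except on one triangular bump of height $\Gamma$ and slopes $\pm L$. The bump has area $N\Delta$ and occupies a fraction $\varphi=4\sqrt{N/M}\le1/4$ of the period. Set
$$f_1'=-2\varepsilon+w,\qquad f_i'=-2\varepsilon\quad(i\ge2).$$
Then $f$ is periodic with gap at most $\Delta$, and $|f'|=2\varepsilon$ off the bumps.

Client 1 receives $-2\varepsilon$ with probability $\pi=\sigma^2/(\sigma^2+\Gamma^2)$, and $-2\varepsilon+w(x)/(1-\pi)$ otherwise. This oracle is unbiased with variance at most $\sigma^2$. The other oracles are exact.

Consider the reference run in which every answer is $-2\varepsilon$. It does not depend on the phase. With probability at least $1/2$, its output is off the bumps and at most $4\varphi TKB$ queries of client 1 are on them. The real run then coincides with it with probability at least $\pi^{4\varphi TKB}$. Therefore $\delta\ge\frac12\pi^{4\varphi TKB}$, which gives
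$$T\ge\frac{\sqrt{M/N}\,\ln(1/(2\delta))}{16KB\ln(1+\Gamma^2/\sigma^2)}=\Omega\Big(\frac{\Lambda R}{NKB}\Big).$$

### 3) The term $\Lambda b\ln^2M/(NKB)$

If $\sigma<128\varepsilon$, then $b\ln^2M=\mathcal O(1+R)$ by (14), and the earlier parts suffice. So assume $\pi:=(64\varepsilon/\sigma)^{r'}\le1/4$.

Let $k=\lfloor M/8\rfloor$ and $I=\lfloor\frac14\log_2k\rfloor$. Call $\omega\in\{0,\dots,I\}^k$ *admissible* if it has at most $2^I$ nonzero entries. For large $M$ there are at most $(k(I+1))^{2^I}\le e^{\sqrt k}$ admissible vectors.

Let $\chi_1,\dots,\chi_k$ be the periodic hat functions on $\mathbb R$ with knot spacing $8\varepsilon/L$ and period $8k\varepsilon/L$. They sum to one. Every client holds the periodic function with
$$f'(x)=\frac{8\varepsilon}I\Big(\sum_a\omega_a\chi_a(x)-\frac1k\sum_a\omega_a\Big).$$
It is $L$-smooth. For admissible $\omega$ and large $M$ we have $f'\ge-\varepsilon$, so the gap is at most $\Delta$. Let $\hat a$ index the knot nearest to the output. If $\omega_{\hat a}=I$, then $f'(\hat z)\ge3\varepsilon$ and the protocol fails.

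A *pull* of index $a$ is a Bernoulli variable with mean $\pi(1+\omega_a/I)$. The oracle pulls one index drawn with probabilities $\chi_a(x)$ and one uniform index. It returns $8\varepsilon/\pi$ times the difference of the two pulls. It is unbiased, and its centered $L^r$ norm is at most $64\varepsilon\pi^{-1/r'}=\sigma$. We may assume that the run makes exactly $S=2TNKB$ pulls. Let $P_\omega$ be its law.

Define a reference law $P_\circ$ under which the $s$-th pull of any index has mean $\pi(1+j(s)/I)$, where
$$j(s)=\max\{0,\,I-\lfloor\log_2(S/s)\rfloor\},\qquad j(0)=0.$$
To a run that pulls index $a$ exactly $s_a$ times, assign the vector with entries $j(s_a)$, except that entry $\hat a$ is set to $I$. This vector is admissible, since $j(s_a)>0$ forces $s_a>2^{-I}S$. Let $\mathcal E_\omega$ be the event that the assigned vector is $\omega$. On this event the protocol fails for instance $\omega$, so $P_\omega(\mathcal E_\omega)\le\delta$.

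On $\mathcal E_\omega$, the $s$-th pull of an index $a\ne\hat a$ has $|\omega_a-j(s)|\le1+\log_2(s_a/s)$. For $a=\hat a$ the difference is at most $\log_2(S/s)$. Since $\int_0^1(1+\log_2(1/u))^2du<9$, the squared differences sum to at most $18S$ over all pulls.

The chi-square divergence of one pull under $P_\circ$ from the same pull under $P_\omega$ is at most $2\pi(\omega_a-j(s))^2/I^2$. The squared likelihood ratio, divided by the product of one plus these divergences, is a $P_\omega$-martingale with mean one. By Cauchy–Schwarz,
$$P_\circ(\mathcal E_\omega)^2\le P_\omega(\mathcal E_\omega)\,\mathbb E_\omega\Big[\mathbf 1_{\mathcal E_\omega}\Big(\frac{dP_\circ}{dP_\omega}\Big)^2\Big]\le\delta\,e^{36\pi S/I^2}.$$
The events $\mathcal E_\omega$ partition the sample space, so
$$36\pi S/I^2\ge\ln(1/\delta)-2\sqrt k.$$
If $\ln(1/\delta)\ge4\sqrt k$, this gives $T=\Omega(\Lambda b\ln^2M/(NKB))$. Otherwise $\Lambda\ln^2M=\mathcal O(M)$, and part 1 gives the same bound. ∎
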